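# Estimating CoVaR in Large Financial Networks: A Root-$n$ Method and the Two-Thirds Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network CoVaR is a quantile of one institution's loss, given that $m$ other institutions sit exactly at their values-at-risk. The known kernel estimator converges at rate $n^{-2/(m+4)}$, which confines it to small networks. We determine how large a delta-gamma network can be before CoVaR becomes intractable. Let $\rho$ be the largest leverage of any of the $d$ risk factors in the stress scenario. If $m\rho^2$ is below a constant, simulation along a curved contour in the complex frequency domain estimates the whole conditional law at rate $n^{-1/2}$, with a constant independent of $m$, $d$ and the portfolios. If $m\rho^2$ may be as large as $m^\gamma$, for any fixed $\gamma>0$, approximating CoVaR within one standard deviation is NP-hard. For evenly spread risk, $\rho\asymp m/d$, and the threshold lies at $m=d^{2/3}$.

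## 1. Introduction

The CoVaR of Adrian and Brunnermeier (2016) measures the risk of one institution when another is in distress. A crisis involves many institutions, so Huang (2023) conditions on $m$ of them together. His kernel estimator needs about $\varepsilon^{-(m+4)/2}$ simulation runs to reach accuracy $\varepsilon$. With twenty institutions, halving the error multiplies the work by $4096$. We ask whether this growth belongs to the estimator or to the problem.

We answer the question for the delta-gamma model of Huang (2023, Section 4). The answer depends on one computable number, the maximal leverage $\rho$. It is the largest part of the network's standardized variance that a single risk factor supplies under stress.

1. When $m\rho^2\le c$, we construct an unbiased estimator of the joint loss density along the conditioning event. It gives the conditional distribution to accuracy $\varepsilon$ from $O(\varepsilon^{-2})$ independent replications, each costing $O(dm^2)$ operations (Theorems 1–3).
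2. In the same range, CoVaR has an explicit approximation with an error of $O(\sqrt{\rho+m\rho^2})$ standard deviations (Theorem 2).
3. When $m\rho^2$ may reach $m^\gamma$, even a rough approximation is NP-hard (Theorem 4).

*Why use a curved contour?* Fourier inversion handles a probability-zero condition exactly, but its integrand oscillates. After the usual exponential tilt, the leading phase is cubic, with variance up to order $m\rho$. This causes severe cancellation once $m\rho\gg1$. A quadratic bend of the contour removes that phase. The remainder has variance of order $\rho+m\rho^2$.

*Why two thirds?* The mode of the loss vector can lie $\sqrt{m\rho}$ standard deviations from its mean. Correcting for this takes a tilt of the same size, and a single risk factor tolerates a tilt only up to size $\rho^{-1/2}$. The two scales meet at $m\rho^2\asymp1$. Past that point, conditioning can force a factor to choose between two distant values, and such choices can encode a combinatorial problem.

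### 1.1 Literature Review

For one condition, Huang, Lin and Hong (2024) obtain the rate $n^{-1/3}$ by batching and the rate $n^{-1/2}$ in the delta-gamma model. Cao, Hu and Hu obtain $n^{-2/5}$ by stochastic approximation. Lin, Song and Hong treat portfolios that require nested valuation. Exponential tilting of delta-gamma losses is due to Glasserman, Heidelberger and Shahabuddin (2000).

The closest high-dimensional results stop at $m\rho\asymp1$. For sums of $d$ independent vectors in $\mathbb R^m$, Katsevich (2025) bounds the relative error of the saddlepoint approximation (Daniels 1954) by $O(m^2/d)$. Barvinok and Rudelson (2022) show that the Fourier integral of $m$ quadratic forms is nonzero under a condition that reads $m\rho\le c$ for diagonal forms. Unlike ours, their forms may have arbitrary cross terms.

Several ingredients below are borrowed. Contour deformation is an established remedy for oscillation in lattice physics (Alexandru et al. 2022), where perturbative contours also appear (Lawrence and Yamauchi 2021). Our tilt solves the bias-reduction equation of Firth (1993). In fixed dimension, our correction to the conditional mean is the classical Edgeworth term. The hardness proof exploits the loss of degrees of freedom noticed by Neyman and Scott (1948). The exponent $2/3$ also occurs in Portnoy (1988), as a limit for chi-square approximation of likelihood ratios.

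**Table 1.** Comparison of methods, with $\rho\asymp m/d$.

| Method | Model | Conditions | Error |
|---|---|---|---|
| Batching (Huang, Lin and Hong) | general | $m=1$ | $n^{-1/3}$ |
| Importance-sampling inspired (same) | delta-gamma | $m=1$ | $n^{-1/2}$ |
| Kernel (Huang) | general | fixed $m$ | $n^{-2/(m+4)}$ |
| Saddlepoint density (Katsevich) | independent sums | $m\ll d^{1/2}$ | $m^2/d$ |
| **This work** | delta-gamma | $m\le cd^{2/3}$ | $n^{-1/2}$ |

Section 2 states the problem, Section 3 develops the estimator, Section 4 gives the hardness result, and Section 5 concludes. Proofs are in the appendices.

## 2. Problem Formulation

Let $p=m+1$. The losses $V=(X_1,\dots,X_m,Y)$ are

$$V=r+\sum_{k=1}^dV_k,\qquad V_k=\Delta_kZ_k+\Gamma_kZ_k^2. \tag{1}$$

Here $r,\Delta_k,\Gamma_k\in\mathbb R^p$, the $Z_k$ are independent standard normal variables, and $\operatorname{Cov}V$ is nonsingular. Let $q$ be the vector of $\alpha_j$-quantiles of the $X_j$.

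In every case considered below, $V$ has a continuous density $f$. Put $f_X(x)=\int f(x,y)\,dy$ and $f(y|x)=f(x,y)/f_X(x)$, and let $F(y|x)$ be the corresponding distribution function. The target is

$$\mathrm{CoVaR}_{\alpha,\beta}=F^{-1}(\beta\,|\,q).$$

Let $K_X(\theta)=\log\mathbb Ee^{\theta\cdot X}$. Where this is finite, define the tilted law by $d\mathbb P_\theta=e^{\theta\cdot X-K_X(\theta)}d\mathbb P$. Under $\mathbb P_\theta$ the factors are still independent and normal, and the law of $Y$ given $X$ is unchanged.

The *saddlepoint* $\theta_x$ of a scenario $x$ solves $\mathbb E_\theta X=x$. It maximizes $\theta\cdot x-K_X(\theta)$, and we call the maximum $\mathcal I(x)$. Define

$$\Sigma_k(\theta)=\operatorname{Cov}_\theta V_k,\qquad \Sigma(\theta)=\sum_k\Sigma_k(\theta),\qquad \rho_k(\theta)=\operatorname{tr}\big(\Sigma(\theta)^{-1}\Sigma_k(\theta)\big),$$

and $\rho(\theta)=\max_k\rho_k(\theta)$. The leverages $\rho_k$ sum to $p$, so $\rho\ge p/d$.

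**Assumption 1.** The saddlepoint $\theta_q$ exists and $m\,\rho(\theta_q)^2\le c_*$, where $c_*>0$ is a small constant depending only on $\beta$.

No bound on gammas relative to deltas is imposed, so delta-hedged books are covered. If the model and scenario have a symmetry group acting transitively on the factors, then $\rho(\theta_q)=p/d$.

**Remark 1.** A factor with $\Gamma_k=0$ can be split into $N$ independent normal pieces without changing the law of $V$. This divides its leverage by $N$. Market factors and idiosyncratic shocks that enter only linearly are therefore unrestricted.

Below, $c$ and $C$ are positive absolute constants, and subscripts show any further dependence. The dot product is bilinear on $\mathbb C^p$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function. Operation counts give unit cost to arithmetic, elementary functions, and normal or gamma variates.

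## 3. A Two-Step Contour Estimation

Fix a scenario $x$ and a tilt $\theta$, and write $\rho=\rho(\theta)$. Let $L$ be the lower-triangular Cholesky factor of $\Sigma(\theta)$. Then $\sigma=L_{pp}$ is the residual standard deviation of $Y$ after linear regression on $X$. Set

$$G_k=L^{-1}(V_k-\mathbb E_\theta V_k),\qquad G=\sum_kG_k,\qquad S_k=\operatorname{Cov}_\theta G_k,\qquad \|h\|_k^2=\bar h\cdot S_kh.$$

We have

$$\sum_kS_k=I,\qquad \operatorname{tr}S_k=\rho_k,\qquad \sum_k\|h\|_k^2=|h|^2,\qquad \|h\|_k\le\sqrt\rho\,|h|. \tag{2}$$

The following quantities all have closed forms:

$$M_k(\zeta)=\mathbb E_\theta e^{\zeta\cdot G_k},\qquad M=\prod_kM_k,\qquad \kappa=\mathbb E_\theta G^{\otimes3},\qquad t=\sum_{j\le m}\kappa[e_j,e_j,\cdot].$$

Let $\Pi$ be the projection that sets the last coordinate to zero. Put $g=L^{-1}\big((x,y_*)-\mathbb E_\theta V\big)$, with $y_*$ chosen so that $g_p=-t_p/2$. The vector $\Pi g$ does not depend on $y_*$.

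Let $a$ be a small absolute constant, fixed by the proofs. We call $\theta$ *admissible for $x$* if

$$|g+t/2|\le\sqrt\rho\qquad\text{and}\qquad \delta:=\rho+p\rho^2\le a^7. \tag{3}$$

This condition can be checked directly. Section 3.3 shows how to meet it.

**The contour.** Let $\chi:[0,\infty)\to[0,1]$ be a fixed smooth function, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $u\in\mathbb R^p$, define

$$\omega(u)=\kappa[u,u,\cdot]-t,\qquad Q(u)=\sum_k\|u\|_k^4+\rho|u|^2,$$

$$v_\pm(u)=\tfrac16\,\chi\big(\rho Q(u)/a^3\big)\,\Pi\omega(u)\pm e_p,\qquad \zeta_\pm(u)=v_\pm(u)+iu.$$

With $J(u)$ the Jacobian matrix of $v_\pm$, the integrand on the contour is

$$\Theta_\pm(u)=M(\zeta_\pm)\,e^{-\zeta_\pm\cdot g}\det(I-iJ).$$

We also need a central region and a tail envelope:

$$\mathcal G=\Big\{u:\max_k\|u\|_k\le a,\ Q(u)\le a^3/\rho\Big\},\qquad \mathcal E(u)=\prod_k\big(1+4\|u\|_k^2\big)^{-1/8}.$$

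**One replication.** Draw $\xi\sim N(0,I)$. Draw independent gamma variables $T_k$ with shape $1/8$ and mean $1$, put $S_T=\sum_kT_kS_k$, and draw $\eta\sim N(0,S_T^{-1})$. Set

$$W_\pm=\Theta_\pm(\xi)e^{|\xi|^2/2}\,\mathbb I\{\xi\in\mathcal G\},\qquad W'_\pm=\frac{\Theta_\pm(\eta)\,\mathbb I\{\eta\notin\mathcal G\}}{\mathcal E(\eta)\sqrt{\det S_T}}.$$

With $A=(2\pi)^{-p/2}e^{K_X(\theta)-\theta\cdot x}/\det L$, the replication returns the function

$$\hat f(y_*+\sigma s)=Ae^{-|s|}\operatorname{Re}\big(W_\pm e^{-is\xi_p}+W'_\pm e^{-is\eta_p}\big), \tag{4}$$

using $+$ for $s\ge0$ and $-$ for $s<0$. It costs $O(dm^2)$ operations, and $\hat f$ has an elementary antiderivative.

**Step 1.** Estimate $q$ by the sample quantiles $\hat q$ of $n_1$ independent draws of $X$, as in Huang (2023).

**Step 2.** Take $x=\hat q$ and find an admissible tilt. Average $n$ replications of (4) to obtain $\hat f_n$, and put $\hat F_n(y)=\int_{-\infty}^y\hat f_n\big/\int_{\mathbb R}\hat f_n$. Return any solution $\hat Y$ of $\hat F_n(\hat Y)=\beta$.

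If no tilt is found, or if $\int\hat f_n\le0$, the run counts as a failure in the probability bounds below.

### 3.1 Consistency

The first lemma collects what we need about individual factors.

**Lemma 1.** *For some $c_0>0$, the following hold at every tilt.*

*(i) If $\zeta\in\mathbb C^p$ and $\|\zeta\|_k\le c_0$, then $K_k=\log M_k$ is holomorphic near $\zeta$, and for $j\le4$,*
$$|D^jK_k(\zeta)[h_1,\dots,h_j]|\le C\prod_l\|h_l\|_k.$$

*(ii) If $u,v$ are real and $\|v\|_k\le c_0$, then $M_k$ is holomorphic near $v+iu$ and*
$$|M_k(v+iu)|\le e^{C\|v\|_k^2}\big(1+4\|u\|_k^2\big)^{-1/8}.$$

*(iii) For real $h,h'$,*
$$|\kappa[h,h',\cdot]|^2\le C\sum_k\|h\|_k^2\|h'\|_k^2,\qquad \|\kappa[h,\cdot,\cdot]\|_F\le C\sqrt\rho\,|h|,\qquad |t|\le C\sqrt{p\rho}.$$

The next lemma controls the tail proposal. Its last bound has exponent $p\rho$, where a crude estimate would give $p$.

**Lemma 2.** *If $\delta\le a^7$, then*
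$$\mathbb P\{\lambda_{\min}(S_T)<1/2\}\le Ce^{-c/\rho},\qquad \mathbb E\|S_T^{-1}\|\le C,\qquad \mathbb E(\det S_T)^{-2}\le Ce^{Cp\rho}.$$

From these we obtain unbiasedness and a bound on the tail weight.

**Lemma 3.** *If $\theta$ is admissible, then $G$ has a continuous density $f_G$ under $\mathbb P_\theta$. For either sign and all $h\in\mathbb R^p$,*

$$(2\pi)^{p/2}f_G(g+h)=\mathbb E\big[W_\pm e^{-\zeta_\pm(\xi)\cdot h}+W'_\pm e^{-\zeta_\pm(\eta)\cdot h}\big]. \tag{5}$$

*Moreover, $\mathbb P\{\xi\notin\mathcal G\}+\mathbb E|W'_\pm|^2\le Ce^{-ca^2/\rho}$.*

The main estimate says that, to leading order, the central weight oscillates in one coordinate only.

**Lemma 4.** *If $\theta$ is admissible, there are real numbers $B_\pm\ge e^{-Ca^3/\rho}$ such that*
$$\mathbb E\big|W_\pm-B_\pm e^{\pm i\xi_p}\big|^2\le C\delta B_\pm^2.$$

**Theorem 1.** *Let $\theta$ be admissible for $x$. Then $f_X(x)>0$ and $\mathbb E\hat f_n(y)=f(x,y)$ for every $y$. In addition:*

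*(i) For all $n\ge1$ and $0<\varepsilon\le1$,*
$$\mathbb E\left(\frac{\int|\hat f_n(y)-f(x,y)|\,dy}{f_X(x)}\right)^2\le\frac Cn,\qquad \mathbb P\Big\{\sup_y|\hat F_n(y)-F(y|x)|>\varepsilon\Big\}\le\frac{C}{n\varepsilon^2}.$$

*(ii) For all $s$, $\ |\sigma f(y_*+\sigma s\,|\,x)-\phi(s)|\le C\sqrt\delta\,e^{-|s|}$.*

*(iii) For all $y$ and $h\in\mathbb R^m$, $\ |h\cdot\nabla_xF(y|x)|\le C|L^{-1}(h,0)|$.*

Part (iii) controls the error from Step 1. Write $\sigma_q$ for $\sigma$ at $\theta_q$, and put $|h|_*^2=(h,0)\cdot\Sigma(\theta_q)^{-1}(h,0)$. Let the condition number $\varkappa$ be the least number, at least $1$, such that $|h|_*^2\le\varkappa\sum_jh_j^2/\operatorname{Var}X_j$ for all $h$.

**Theorem 2.** *Suppose that Assumption 1 holds and that every $\alpha_j$ lies in $[\alpha_0,1-\alpha_0]$. For $0<\varepsilon\le c_\beta$,*

$$\mathbb P\big\{|\hat Y-\mathrm{CoVaR}_{\alpha,\beta}|>C_\beta\sigma_q\varepsilon\big\}\le\frac{C}{n\varepsilon^2}+2m\exp\left(-\frac{c\,\alpha_0^3\,n_1\varepsilon^2}{\varkappa m}\right).$$

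*At the admissible tilt for $q$ given in Section 3.3,*

$$\big|\mathrm{CoVaR}_{\alpha,\beta}-y_*-\sigma\Phi^{-1}(\beta)\big|\le C_\beta\,\sigma\sqrt\delta. \tag{6}$$

The center $y_*$ is the linear regression prediction plus the correction $-\sigma t_p/2$. This correction can be large. For example, divide the factors into $m$ equal groups, let $X_j$ be the sum of group $j$, and let $Y=\sum_kZ_k^2$. At $q=0$ the correction is $-m/\sqrt{2d}$ standard deviations, which has order $d^{1/6}$ at the threshold.

### 3.2 Asymptotic Normality

For confidence intervals we hold the output of Step 1 fixed.

**Theorem 3.** *Fix $x$ and an admissible tilt with $\delta\le c_\beta$, and let $y_\beta=F^{-1}(\beta|x)$. As $n\to\infty$, $\sqrt n(\hat Y-y_\beta)\Rightarrow N(0,\varsigma^2)$, where*

$$\varsigma^2=\frac{\mathbb E\big(\int(\mathbb I\{y\le y_\beta\}-\beta)\hat f(y)\,dy\big)^2}{f(x,y_\beta)^2}\le C_\beta\sigma^2.$$

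Up to a factor depending only on $\beta$, one replication is therefore as useful as one exact draw from the conditional law.

### 3.3 Tilt Selection

Fix a tilt $\theta$. Identify another tilt $\theta'$ with the vector $h\in\mathbb R^m$ for which $(\theta'-\theta)\cdot X-(h,0)\cdot G$ is constant. In these coordinates, Firth's objective is

$$\Psi(h)=K_X(\theta')-\theta'\cdot x-\tfrac12\log\det\nabla^2K_X(\theta').$$

**Lemma 5.** *For some $c_1>0$, the following hold at every tilt $\theta$, with $R=c_1\rho^{-1/2}$.*

*(i) If $|h|\le R$, then $0.9\,\Sigma_k(\theta)\preceq\Sigma_k(\theta')\preceq1.1\,\Sigma_k(\theta)$ for all $k$, and $\rho(\theta')\le2\rho$.*

*(ii) If $|\Pi g|\le R/2$, then $\theta_x$ exists and satisfies $|h|\le2|\Pi g|$.*

*(iii) If $|\Pi g|\le1$ and $m\rho^2$ is below an absolute constant, the iteration $h\leftarrow h-\nabla\Psi(h)$ started at $0$ stays in $\{|h|\le R\}$. It reaches an admissible tilt in $O(\log d)$ steps.*

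A starting point comes from damped Newton iteration on $K_X(\theta)-\theta\cdot x$. This function diverges at the boundary of its domain. By Lemma 1(i) and (2), it is self-concordant up to an absolute factor. Hence $O(1+\mathcal I(x))$ iterations from $0$ come within any fixed local distance of $\theta_x$ (Nesterov 2004, Section 4.1). Lemma 5(i) bounds the leverage there by $2\rho(\theta_x)$. Each iteration of either kind costs $O(dm^2)$, so Step 2 needs

$$O\big(dm^2(\mathcal I(x)+\log d+\varepsilon^{-2})\big)$$

operations to produce $\hat F_n$.

## 4. The Limit on Network Size

The leverage restriction in Assumption 1 is essentially necessary for every polynomial-time method.

**Theorem 4.** *Fix rational $\alpha,\beta\in(0,1)$ and any $\gamma>0$, and take all $\alpha_j=\alpha$. It is NP-hard to approximate $\mathrm{CoVaR}_{\alpha,\beta}$ within any fixed multiple of $\sigma_q$. This holds for models (1) with rational coefficients that satisfy*

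$$m\rho(\theta_q)^2\le m^\gamma,\qquad \rho(\theta_q)\le C_\alpha\frac md,\qquad m\le d^{2/3+\gamma},\qquad \varkappa\le C_\alpha,\qquad \mathcal I(q)\le C_\alpha m.$$

*Under the randomized exponential time hypothesis, no randomized polynomial-time algorithm exists even if $m^\gamma$ is replaced by a suitable fixed power of $\log m$.*

The bounds on $\varkappa$ and $\mathcal I(q)$ show that neither poor conditioning nor an extreme scenario causes the difficulty.

The reduction is from maximum independent set in cubic graphs, which is NP-hard (Garey and Johnson 1979). Take such a graph on $\ell$ vertices, with $\ell$ large. Let $N\ge\ell^6$ be a perfect square, and put

$$\lambda=\ell^2,\qquad b=\lambda^4N^2,\qquad D=\sqrt{bN},\qquad z=\Phi^{-1}(\alpha).$$

Let $\tilde z$ be a rational number within $1/b$ of $z$. Vertex $i$ receives factors $Z_i$ and $Z_{ijk}$, for $j\le b$ and $k\le N$. Let $\epsilon_0$, and $\epsilon_e$ for each edge $e$, be standard normal variables, each a normalized sum of $N$ further factors. With $s_i=Z_i/\sqrt N-2\lambda/N$, the institutions are

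$$\begin{aligned}
X_{ij}&=N^{-1/2}\sum_kZ_{ijk},\\
X_i&=D^{-1}\Big(\sum_{j,k}(Z_{ijk}^2-1)-\tilde z\sum_jX_{ij}\Big)+\sqrt N\,s_i^2,\\
X_e&=\epsilon_e+s_i+s_{i'}\qquad\text{for each edge }e=\{i,i'\},\\
Y&=\epsilon_0+\sum_is_i.
\end{aligned}\tag{7}$$

Conditioning on the $X_{ij}$ removes $b$ degrees of freedom from the sum of squares in $X_i$. To compensate, $s_i$ moves close to $\lambda$ or $-\lambda$. The edge institutions then make the positive $s_i$ form a maximum independent set, and $Y$ reveals its size. Appendix G gives the proof.

## 5. Conclusions

For delta-gamma networks with evenly spread risk, CoVaR can be estimated at the canonical rate with up to a constant times $d^{2/3}$ conditions. Unless NP has randomized polynomial-time algorithms, the exponent cannot be raised.

The result has three limitations. Model (1) has no cross-gammas, and the leverage condition includes the target institution $Y$. The constants are not optimized, and no numerical study is reported. The hardness is a worst-case statement, so larger networks with special structure may still be tractable.

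## Appendices

Here $c$ and $C$ do not depend on $a$, which is decreased finitely many times. We use the following known facts.

- **(F1)** If $P$ is a vector-valued polynomial of degree at most two in normal variables, then $\mathbb E\exp(c|P|/\|P\|_{L^2})\le2$. In particular, $\|P\|_{L^j}\le C\|P\|_{L^2}$ for $j\le6$ (Janson 1997, Chapters 5–6).
- **(F2)** Under a standard normal law conditioned on a convex set, every Lipschitz $\varphi$ satisfies $\operatorname{Var}\varphi\le\mathbb E|\nabla\varphi|^2$ and $\mathbb E|\varphi-\operatorname{med}\varphi|\le C\,\mathbb E|\nabla\varphi|$. If $\varphi$ is 1-Lipschitz, then $\mathbb P\{\varphi>\mathbb E\varphi+s\}\le e^{-s^2/2}$ (Bakry, Gentil and Ledoux 2014).
- **(F3)** Under the same law, $\mathbb Ee^{\varphi-\mathbb E\varphi}\le\mathbb Ee^{|\nabla\varphi|^2}$. This follows from its logarithmic Sobolev inequality (Bobkov and Götze 1999).
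- **(F4)** A convex 1-Lipschitz function of independent $[0,1]$-valued variables deviates from its median by at least $s$ with probability at most $4e^{-s^2/4}$ (Talagrand 1995).
- **(F5)** Suppose that independent $p\times p$ matrices satisfy $0\preceq A_k\preceq bI$ and $\sum\mathbb EA_k\succeq\mu I$. Then $\mathbb P\{\lambda_{\min}(\sum A_k)\le(1-s)\mu\}\le pe^{-s^2\mu/(2b)}$ for $0<s<1$ (Tropp 2012).

### A. Proof of Lemma 1

By (F1), $M_k$ is holomorphic where $\|\operatorname{Re}\zeta\|_k<c$, and $|M_k(\zeta)-1|\le1/2$ when $\|\zeta\|_k$ is small. Cauchy's estimates give (i).

For (ii), tilt further by $e^{v\cdot G_k}$. Then $u\cdot G_k$ has the law of a constant plus $b_1Z+b_2Z^2/2$, with variance $s'=b_1^2+b_2^2/2$. Hence

$$\left|\frac{M_k(v+iu)}{M_k(v)}\right|^{-4}=(1+b_2^2)\exp\frac{2b_1^2}{1+b_2^2}\ge1+2s'.$$

Put $s=\|u\|_k^2$. By (i), $s'\ge(1-C\|v\|_k)s$ and $K_k(v)\le C\|v\|_k^2$. Also $(1+2s)^2\ge(1+4s)e^{c\min(1,s)^2}$. Therefore

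$$\log\big(|M_k(v+iu)|(1+4s)^{1/8}\big)\le C\|v\|_k^2+C\|v\|_k\min(1,s)-c\min(1,s)^2\le C\|v\|_k^2.$$

Since $\kappa=\sum_kD^3K_k(0)$, the first bound in (iii) follows from (i), (2) and Cauchy–Schwarz. For any matrix $B$, Hölder's inequality and (F1) give

$$\langle B,\kappa[h,\cdot,\cdot]\rangle=\sum_k\mathbb E_\theta\big[(h\cdot G_k)(G_k\cdot BG_k)\big]\le C\sum_k\|h\|_k\sqrt{\rho_k\operatorname{tr}(BS_kB^\top)}\le C\sqrt\rho\,|h|\,\|B\|_F.$$

This is the second bound. Taking $B=\Pi$ gives the third. ∎

### B. Proof of Lemma 2

*Small eigenvalues are few.* Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $S_T$, and let $N$ count those below $1/2$. Put $\tilde T_k=\min(T_k,C_0)$, with $C_0$ chosen so that $\mathbb E\tilde T_k\ge7/8$. Let $\varphi(\tilde T)$ be the Frobenius distance from $S_{\tilde T}$ to the convex set $\{B\succeq\frac34I\}$.

The numbers $\operatorname{tr}(S_kS_l)$ are nonnegative and have row sums $\rho_k$. Thus $\|\sum z_kS_k\|_F^2\le\rho|z|^2$, and $\varphi$ is convex and $\sqrt\rho$-Lipschitz. Its median is zero by (F5), since $p\le\rho^{-2}$. Because $S_{\tilde T}\preceq S_T$, we have $\varphi\ge\sqrt N/4$. Now (F4) gives

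$$\mathbb P\{N\ge j\}\le4e^{-cj/\rho}, \tag{8}$$

which includes the first claim.

*Their product is not too small.* Let $D_T=\prod_j\min(1,2\lambda_j)$, $\tau=\rho^{16}$ and $T'_k=\max(T_k,\tau)$. Since $S_{T'}$ dominates both $S_T$ and $\tau I$, we have $D_{T'}\ge\tau^N$.

By Cauchy–Binet, $\det S_T$ is a polynomial in $T$ with nonnegative coefficients. Its logarithm is therefore convex in $(\log T_k)_k$, a device familiar from Barthe (1998). If $T_k<\tau$, the $k$th partial derivative at $T'$ is $\tau\operatorname{tr}(S_{T'}^{-1}S_k)\le\rho_k$. Monotonicity of eigenvalues and convexity give

$$\frac{D_{T'}}{D_T}\le\frac{\det S_{T'}}{\det S_T}\le\prod_k(T'_k/T_k)^{\rho_k}.$$

The density of $T_k$ is at most $Cs^{-7/8}$, so $\mathbb E(T'_k/T_k)^{8\rho_k}\le1+C\rho_k\tau^{1/8}$. The product of these bounds is at most $e^{Cp\rho^2}\le C$. By (8), $\mathbb E\tau^{-8N}\le C$. Cauchy–Schwarz gives $\mathbb ED_T^{-4}\le C$. The second claim follows from $\|S_T^{-1}\|\le2/D_T$.

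*The other eigenvalues.* Write $\det S_T=D_Te^\Lambda$, where $\Lambda=\sum_j\log\max(\lambda_j,\frac12)$. The inequality $\log\max(s,\frac12)\ge(s-1)-(s-1)^2$ gives

$$\mathbb E\Lambda\ge-\mathbb E\|S_T-I\|_F^2\ge-8p\rho.$$

Changing $T_k$ by $s$ moves all eigenvalues in the same direction, by $\rho_k|s|$ in total. It thus changes $\Lambda$ by at most $2\rho_k|s|$. The Doob martingale increments of $\Lambda$ therefore satisfy $|d_k|\le2\rho_k(T_k+1)$, and

$$\mathbb E[e^{-4d_k}\mid T_1,\dots,T_{k-1}]\le1+C\rho_k^2.$$

Hence $\mathbb Ee^{-4\Lambda}\le e^{Cp\rho}$. Cauchy–Schwarz proves the last claim. ∎

### C. Proof of Lemma 3

We drop the sign from the notation. Where the cutoff is nonzero, $Q\le2a^3/\rho$, and Lemma 1(iii) gives $|\omega|^2+\|\nabla\omega\|_F^2\le Ca^3/\rho$. Where its gradient is nonzero, $Q\asymp a^3/\rho\ge1$ and $|\nabla Q|\le CQ^{3/4}$, so that gradient is bounded by $C$. Together with (3), this gives, for all $u$,

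$$|v|^2+\|J\|_F^2+|g|^2\le Ca^3/\rho,\qquad \max_k\|v\|_k\le Ca^{3/2}<c_0. \tag{9}$$

The gamma Laplace transform gives $\mathbb Ee^{-u\cdot S_Tu/2}=\mathcal E(u)$. Hence

$$\mathbb E\big[\varphi(\eta)(\det S_T)^{-1/2}\big]=(2\pi)^{-p/2}\int\varphi(u)\mathcal E(u)\,du. \tag{10}$$

By Lemma 2, $\mathcal E$ is integrable. Lemma 1(ii) then shows that $f_G$ is continuous and that

$$f_G(g+h)=(2\pi)^{-p}\int M(\pm e_p+iu)\,e^{-(\pm e_p+iu)\cdot(g+h)}\,du.$$

The integrand is holomorphic on the tube over the convex set $\{\max_k\|v\|_k<c_0\}$, and $v(u)=\pm e_p$ outside a compact set. By Stokes' theorem we may replace $\pm e_p+iu$ by $\zeta(u)$, inserting the Jacobian $\det(I-iJ)$. Splitting the integral at $\mathcal G$ and using (10) proves (5).

Next let $U$ be centered normal with covariance at most $2I$.

- The function $\max_k\|u\|_k$ is $\sqrt\rho$-Lipschitz. Its mean at $U$ is at most $(C\sum_k\rho_k^3)^{1/6}\le a/2$.
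- The function $\big(\sum_k\min(a,\|u\|_k)^4+\rho|u|^2\big)^{1/2}$ is $3a$-Lipschitz. Its mean at $U$ is at most $C\sqrt{p\rho}\le\frac12\sqrt{a^3/\rho}$.

Gaussian concentration gives $\mathbb P\{U\notin\mathcal G\}\le2e^{-ca^2/\rho}$. This applies to $\xi$. With Lemma 2, it also gives $\mathbb P\{\eta\notin\mathcal G\}\le Ce^{-ca^2/\rho}$.

For real $J$, the arithmetic-geometric mean inequality gives $|\det(I-iJ)|^2\le(1+\|J\|_F^2/p)^p$. By (9) and Lemma 1(ii), $|\Theta|\le e^{Ca^3/\rho}\mathcal E$ everywhere. Since $p\rho\le a^7/\rho$ and $a$ is small,

$$\mathbb E|W'|^2\le e^{Ca^3/\rho}\Big(\mathbb E(\det S_T)^{-2}\;\mathbb P\{\eta\notin\mathcal G\}\Big)^{1/2}\le Ce^{-ca^2/\rho}.\qquad∎$$

### D. Proof of Lemma 4

*Cancellation of the phase.* Put $w=\Pi\omega$ and $g_0=g+t/2$. On $\mathcal G$ we have

$$v=\tfrac16w\pm e_p,\qquad J=\tfrac13\Pi\kappa[u,\cdot,\cdot],\qquad \|J\|\le Ca\le\tfrac12,\qquad \operatorname{tr}J=\tfrac13t\cdot u,$$

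and $\|\zeta\|_k\le c_0$. Substitution gives the identity

$$u\cdot v-\operatorname{tr}J-\tfrac16\kappa[u,u,u]+\tfrac12t\cdot u=\pm u_p-\tfrac16u_p\omega_p.$$

Define

$$r(\zeta)=\sum_kK_k(\zeta)-\tfrac12\zeta\cdot\zeta,\qquad \Omega=r(\zeta)+\tfrac i6\kappa[u,u,u],\qquad \mathcal L=\operatorname{tr}\log(I-iJ)+i\operatorname{tr}J.$$

The identity shows that, on $\mathcal G$,

$$\Theta e^{|u|^2/2}=\exp\big(\pm iu_p-\tfrac i6u_p\omega_p+\mathcal R\big),\qquad \mathcal R=\tfrac12|v|^2+\tfrac12t\cdot v-\zeta\cdot g_0+\Omega+\mathcal L. \tag{11}$$

*Gradient of the remainder.* Let

$$b_k=\big(\|u\|_k^4+\|w\|_k^2+\|e_p\|_k^2\big)^{1/2},\qquad H=\sum_k(\|u\|_k^2+b_k^2)b_k^2+\rho^2|u|^2+\rho.$$

By (2) and (9), on $\mathcal G$ we have $b_k\le a$ and $\sum_kb_k^2\le Ca^3/\rho$. Also $\|\zeta\|_k\le\|u\|_k+Cb_k$ and $\|\zeta\|_k^2+\|v\|_k\le Cb_k$.

Put $z=\nabla r(\zeta)+\frac12\kappa[u,u,\cdot]$. Taylor's formula and Lemma 1(i) give

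$$|z\cdot h|\le C\sum_k\|\zeta\|_k\big(\|\zeta\|_k^2+\|v\|_k\big)\|h\|_k,$$

so $|z|^2\le CH$. Differentiate (11), using $J=\Pi J$ and $\Pi(v-\omega/2)=-w/3$. The result is

$$\partial_h\mathcal R=-\tfrac19\kappa[u,w,h]+(z-g_0)\cdot(Jh+ih)+\partial_h\mathcal L.$$

By Lemma 1(iii), $|\kappa[u,w,\cdot]|^2\le CH$ and

$$|\partial_h\mathcal L|\le2\|J\|_F\|\partial_hJ\|_F\le C\rho|u||h|.$$

Together with $|g_0|^2\le\rho$, these bounds give

$$|\nabla\mathcal R|^2\le C_1H\quad\text{on }\mathcal G, \tag{12}$$

for an absolute constant $C_1$. Taylor's formula also gives $|\Omega|\le C\sum_kb_k^2$ and $|\mathcal L|\le C\|J\|_F^2$. Hence $|\operatorname{Re}\mathcal R|\le Ca^3/\rho$ on $\mathcal G$.

*Moments of $H$.* For standard normal $u$,

$$\mathbb E(h\cdot\omega)^2=2\|\kappa[h,\cdot,\cdot]\|_F^2+\kappa[e_p,e_p,h]^2\le C\rho|h|^2. \tag{13}$$

Thus $\mathbb Eb_k^2\le C\rho\rho_k+\|e_p\|_k^2\le C\rho$ and $\sum_k\mathbb Eb_k^2\le Cp\rho+1$. By Cauchy–Schwarz and (F1), $\mathbb EH\le C\delta$.

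Let $\nu$ be the standard normal law conditioned on the compact, convex, symmetric set $\mathcal G$. By Lemma 3, $\mathbb E_\nu H\le C\delta$.

On $\mathcal G$, the maps $u\mapsto(\|u\|_k)_k$ and $u\mapsto(b_k)_k$ are Lipschitz into $\ell_2$, with constants $1$ and $Ca$. All their coordinates are at most $a$. So $\sqrt H$ is $Ca$-Lipschitz, and $|\nabla H|^2\le Ca^2H$. For $\mu=4C_1$ and small $a$, (F3) gives

$$\mathbb E_\nu e^{\mu H}\le e^{\mu\mathbb E_\nu H}\,\mathbb E_\nu e^{\mu H/2}\le e^{C\delta}\big(\mathbb E_\nu e^{\mu H}\big)^{1/2}.$$

Therefore $\mathbb E_\nu e^{\mu H}\le e^{C\delta}$.

*Conclusion.* Since $\mathcal R(-u)=\overline{\mathcal R(u)}$, the mean $\mathbb E_\nu\mathcal R$ is real. Put $B=\exp\mathbb E_\nu\mathcal R\ge e^{-Ca^3/\rho}$, and write $\mathcal R-\mathbb E_\nu\mathcal R=\mathcal R_1+i\mathcal R_2$. By Jensen's inequality, (12) and (F3),

$$\mathbb E_\nu(e^{\mathcal R_1}-1)^2\le\mathbb E_\nu e^{2\mathcal R_1}-1\le C\delta.$$

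By (F2), $\mathbb E_\nu\mathcal R_2^2\le C\delta$. By (13) and (F1), $\mathbb E_\nu(u_p\omega_p)^2\le C\rho$. On $\mathcal G$, (11) gives

$$|W/B-e^{\pm iu_p}|\le|e^{\mathcal R_1}-1|+|\mathcal R_2|+|u_p\omega_p|.$$

Off $\mathcal G$ the left side equals $1$, and that event has probability at most $Ce^{-ca^2/\rho}\le C\rho$. ∎

### E. Proof of Lemma 5

Part (i) follows from Lemma 1(i), because $\|(h,0)\|_k\le c_1$.

Let $K(h)=\log M(h,0)$. By (i), the map $h\mapsto h-\nabla K(h)+\Pi g$ is a $0.1$-contraction on $\{|h|\le R\}$. It preserves the ball of radius $2|\Pi g|$, and its fixed point is $\theta_x$. This proves (ii).

At $h=0$, the gradient of $\log\det\nabla^2K$ is $\Pi t$. Its Hessian in direction $h'$ is

$$\sum_{j\le m}D^4K[e_j,e_j,h',h']-\|\Pi\kappa[h',\cdot,\cdot]\Pi\|_F^2.$$

By Lemma 1, this is at most $C\rho|h'|^2$ in absolute value. By (i), the same bound holds throughout the ball. Thus $\frac12I\preceq\nabla^2\Psi\preceq\frac32I$ there.

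Moreover, $\nabla\Psi(0)=-\Pi(g+t/2)$ has norm at most $1+C\sqrt{p\rho}\le R/2$. The iteration is therefore a $\frac12$-contraction of the ball, and $|\nabla\Psi|\le2^{-j}R$ after $j$ steps. At each iterate, the value of $|g+t/2|$ in that iterate's own coordinates is at most $2|\nabla\Psi|$. Since $\rho(\theta')\ge1/d$, condition (3) holds after $O(\log d)$ steps. ∎

### F. Proofs of Theorems 1–3

**Theorem 1.** We have $f(x,y_*+\sigma s)=A(2\pi)^{p/2}f_G(g+se_p)$. The last coordinate of $\zeta_\pm(u)$ is $\pm1+iu_p$, so (5) gives unbiasedness.

Lemmas 3 and 4 give $\|W'_\pm\|_{L^2}\le C\rho B_\pm$. Since $\mathbb Ee^{i(\pm1-s)\xi_p}=e^{-(s\mp1)^2/2}$, we obtain, for $\pm s\ge0$,

$$f(x,y_*+\sigma s)=AB_\pm\big(e^{-1/2}e^{-s^2/2}+O(\sqrt\delta)e^{-|s|}\big).$$

Both formulas hold at $s=0$, so $B_-/B_+=1+O(\sqrt\delta)$. Integration gives

$$f_X(x)=\sigma AB_+\sqrt{2\pi/e}\,\big(1+O(\sqrt\delta)\big)>0,$$

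and (ii) follows.

By (4), $\|\hat f(y_*+\sigma s)\|_{L^2}\le Ce^{-|s|}f_X(x)/\sigma$. Independence and Minkowski's inequality prove the first bound in (i). If $\int|\hat f_n-f(x,\cdot)|\le\varepsilon f_X(x)/4$, then $\int\hat f_n>0$ and $\sup|\hat F_n-F|\le\varepsilon$. Markov's inequality proves the second bound.

For (iii), differentiate (5) at $se_p$ in a direction $h'$. This inserts the factor $-\zeta\cdot h'$. By (13), $\|\zeta(\xi)\cdot h'\|_{L^2}\le C|h'|$. By (9) and Lemma 2, $\|\zeta(\eta)\cdot h'\|_{L^2}\le C|h'|/\sqrt\rho$. These bounds and the boundedness of $v$ justify the differentiation, and they give

$$(2\pi)^{p/2}\,|\partial_{h'}f_G(g+se_p)|\le CB_+e^{-|s|}|h'|.$$

With $\theta$ held fixed, $F(y|x)$ is a ratio of two integrals of $f_G$ over $s$. Moving $x$ in direction $h$ moves their argument in direction $h'=L^{-1}(h,0)$. The quotient rule gives (iii). ∎

**Theorem 2.** Let $\sigma_j^2=\operatorname{Var}X_j$ and $0<\tau\le1$. As a function of $Z$, the loss $X_j$ has an affine gradient with $\mathbb E|\nabla X_j|^2\le2\sigma_j^2$. The set $\{|\nabla X_j|\le4\sigma_j/\sqrt{\alpha_0}\}$ is thus convex, and it has probability at least $1-\alpha_0/8$.

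Suppose that $\mathbb P\{q_j<X_j\le q_j+\tau\sigma_j\}<\alpha_0/2$. Conditionally on that convex set, each side of the interval then has probability at least $\alpha_0/4$. Apply the median inequality in (F2) to $X_j$ clipped to the interval. Whether or not the supposition holds, we obtain

$$\mathbb P\{q_j<X_j\le q_j+\tau\sigma_j\}\ge c\alpha_0^{3/2}\tau.$$

The same holds to the left of $q_j$. Hoeffding's inequality with $\tau=\varepsilon/\sqrt{\varkappa m}$ now bounds $\mathbb P\{|\hat q-q|_*>\varepsilon\}$ by the exponential term in the theorem.

Suppose that $|\hat q-q|_*\le\varepsilon$. By Lemma 5, every point of the segment from $q$ to $\hat q$ has an admissible tilt whose covariance is within a constant factor of $\Sigma(\theta_q)$. Theorem 1(iii) gives $\sup_y|F(y|\hat q)-F(y|q)|\le C\varepsilon$. By Theorem 1(i), $|F(\hat Y|q)-\beta|\le C\varepsilon$ except with probability $C/(n\varepsilon^2)$.

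Finally apply Theorem 1(ii) at $q$, where $\delta\le C\sqrt{c_*}$ and $\sigma\asymp\sigma_q$. It gives $|F(y_*+\sigma s|q)-\Phi(s)|\le C\sqrt\delta$. It also gives $f(y_*+\sigma s|q)\ge c_\beta/\sigma$ when $|s-\Phi^{-1}(\beta)|\le1$. Inverting $F(\cdot|q)$ on this interval proves both claims. ∎

**Theorem 3.** Theorem 1 gives $\hat Y\to y_\beta$ in probability and $f(y_\beta|x)\ge c_\beta/\sigma$. Each replication is continuous on either side of $y_*$ and has an integrable envelope. The uniform law of large numbers therefore gives $\hat f_n\to f(x,\cdot)$ locally uniformly. By the definition of $\hat Y$,

$$\int_{y_\beta}^{\hat Y}\hat f_n(y)\,dy=-\int(\mathbb I\{y\le y_\beta\}-\beta)\hat f_n(y)\,dy.$$

The right side is an average of i.i.d. centered variables with variance at most $Cf_X(x)^2$. The central limit theorem and Slutsky's lemma finish the proof. ∎

### G. Proof of Theorem 4

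We use the notation of Section 4, and constants may depend on $\alpha$. The model (7) has the form (1), with $m\sim\ell^9N^2$ and $d\sim\ell^9N^3$. The quantile of $X_{ij}$ is $z$. The losses $X_i$ and $X_e$ have bounded means and variances, so their quantiles $q_i$ and $q_e$ are $O(1)$.

*Leverage.* Let $\theta^0$ equal $z$ on the coordinates $X_{ij}$ and zero elsewhere. Under this tilt, $Z_{ijk}=z/\sqrt N+\tilde Z_{ijk}$ with $\tilde Z_{ijk}$ standard normal. The centered loss vector is a sum of two vectors. The first has the uncorrelated coordinates

$$N^{-1/2}\sum_k\tilde Z_{ijk},\qquad D^{-1}\sum_{j,k}(\tilde Z_{ijk}^2-1),\qquad \epsilon_e,\qquad\epsilon_0,$$

each of variance $1$ or $2$. The second has total variance $O(\ell/N)$. Hence $\frac12I\preceq\Sigma(\theta^0)\preceq3I$. Every factor has $\operatorname{tr}\Sigma_k(\theta^0)=O(1/N)$, so $\rho(\theta^0)=O(1/N)$.

The tilted mean equals $q$ on the coordinates $X_{ij}$ and is $O(1)$ on the other $O(\ell)$ coordinates. Thus $|\Pi g|=O(\sqrt\ell)=o(\sqrt N)$. By Lemma 5(i)–(ii), $\theta_q$ exists and

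$$\rho(\theta_q)=O(1/N)=O(m/d),\qquad \sigma_q\asymp1,\qquad \varkappa=O(1),\qquad \mathcal I(q)\le\tfrac12\ell bz^2+2|\Pi g|^2=O(m).$$

*The conditional law.* Given $X_{ij}=z$ for all $j$, the variables $\sum_{j,k}Z_{ijk}^2-bz^2$ are independent chi-squares with $\nu=D^2-b$ degrees of freedom. The condition $X_i=q_i$ sets the $i$th of them equal to $w(s_i^2)$, where

$$w(\tau)=D^2+Dq_i-bz(z-\tilde z)-\lambda^2N^2\tau.$$

By symmetry, $q_i$ does not depend on $i$. Given $s$, the joint density of the losses is a product of bounded continuous normal and chi-square densities. So $f$ is continuous. At $X=q$, the vector $s$ is independent of $\epsilon_0$ and has density proportional to $\exp\big(\sum_i\psi(s_i^2)-\mathcal H(s)\big)$, where

$$\psi(\tau)=-\frac{N\tau}2+\Big(\frac\nu2-1\Big)\log w(\tau)-\frac{w(\tau)}2,$$

$$\mathcal H(s)=2\lambda\sum_is_i+\frac12\sum_{e=\{i,i'\}}(s_i+s_{i'}-q_e)^2.$$

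We set $\psi=-\infty$ where $w\le0$.*Each $s_i$ lies near $\pm\lambda$.* The function $\psi$ is concave. Uniformly for $\tau\in[\lambda^2-2,\lambda^2]$,

$$\psi'(\tau)=-\frac N2+\frac{\lambda^2N^2}{2w(\tau)}\big(w(\tau)-\nu+2\big)=\frac N2\big(\lambda^2-1-\tau+o(1)\big).$$

So $\psi$ attains its maximum $\psi_*$ in this interval, and $\psi\ge\psi_*-2N$ there. The corresponding set of values of $s$ has length at least $1/\lambda$. If $\big||s|-\lambda\big|\ge1$, concavity gives

$$\psi(s^2)\le\psi_*-\frac{N\lambda}8\,\big||s|-\lambda\big|.$$

The even law with density proportional to $e^{\psi(s^2)}$ therefore puts mass at most $e^{-N}$ outside the two wells $\big||s|-\lambda\big|\le1$.

The graph is cubic, so $\sum_is_i=\frac13\sum_e(s_i+s_{i'})$. Completing squares gives $\mathcal H\ge-C\ell\lambda^2$ everywhere. When all coordinates lie in wells, $\mathcal H\le C\ell\lambda^2$. Given $X=q$, some coordinate therefore misses the wells with probability at most $2\ell e^{C\ell^5-N}=o(1)$.

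*The signs solve the graph problem.* Suppose all coordinates lie in wells. Let $U=\{i:s_i>0\}$, and let $e(U)$ count the edges inside $U$. Then

$$\mathcal H(s)=\text{const}-2\lambda^2\big(|U|-2e(U)\big)+O(\ell\lambda).$$

Let $\iota$ be the independence number of the graph. Since $|U|-e(U)\le\iota$, the quantity $|U|-2e(U)$ equals $\iota$ for maximum independent sets and is at most $\iota-1$ otherwise. Before weighting by $e^{-\mathcal H}$, all $2^\ell$ sign patterns have equal mass. The nonoptimal patterns thus have conditional probability at most $2^\ell e^{-2\ell^4+O(\ell^3)}=o(1)$.

It follows that $|Y-\lambda(2\iota-\ell)|\le2\ell$ with conditional probability $1-o(1)$. Hence

$$\big|\mathrm{CoVaR}_{\alpha,\beta}-\ell^2(2\iota-\ell)\big|\le2\ell,$$

and an approximation within $\ell^2/2$ determines $\iota$.

*Size of the reduction.* We have $m\rho(\theta_q)^2=O(\ell^9)$ and $m\sim\ell^3d^{2/3}$. Taking $N$ to be a sufficiently large fixed even power of $\ell$ gives a polynomial reduction with the stated bounds.

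Under the randomized exponential time hypothesis, there is $\tau_0>0$ such that the graph problem has no randomized algorithm running in time $2^{O(\ell^{\tau_0})}$. Taking $N=4^{\lceil\ell^{\tau_0}\rceil}$ gives instances of size $2^{O(\ell^{\tau_0})}$ with $m\rho(\theta_q)^2=O\big((\log m)^{9/\tau_0}\big)$. This proves the last claim. ∎
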